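# On exact conditions of weak ergodicity for an inhomogeneous $M_t|M_t|S$ queue with catastrophes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For arbitrary locally integrable arrival and service rates, we find an integral test which is necessary and sufficient for the $M_t|M_t|S$ queue to be weakly ergodic under all state-dependent catastrophe rates with a prescribed lower bound. The same test decides whether the limiting mean exists when the catastrophe rate does not depend on the state. We also bound the rate of convergence. For queues that are never overloaded, or are overloaded in the long run, we find exact conditions for the limiting mean to exist under all catastrophe rates with a prescribed lower bound.

## 1. Introduction

Convergence bounds for inhomogeneous birth-death processes are usually derived from the logarithmic norm, see [2, 3] and the comparison of methods in [4]. Queues with catastrophes were treated in this way in [1, 5, 6, 7].

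Consider $S$ servers, arrival rate $\lambda(t)$, service rate $\mu(t)$, and catastrophe rates $\xi_k(t)$ depending on the queue length $k$. For bounded intensities, Zeifman, Korotysheva and Korolev [1, Theorems 2 and 3] gave two sufficient conditions for weak ergodicity and for the existence of the limiting mean: for some $\varepsilon>0$,
$$\int_0^\infty\big(\zeta\xi(t)-\varepsilon\lambda(t)\big)dt=+\infty\qquad\text{or}\qquad\int_0^\infty\big(S\mu(t)-(1+\varepsilon)\lambda(t)\big)dt=+\infty. \tag{1}$$
In the first condition $\xi_k(t)=\zeta_k\xi(t)$ and $\zeta=\inf_k\zeta_k>0$. Later it was shown that $\int_0^\infty\inf_k\xi_k(t)\,dt=\infty$ suffices for weak ergodicity [6, Theorem 1]. These are the closest results known to us, and they give sufficient conditions only. The related problem of recurrence for random walks with time-dependent drift was studied in [8, 9].

In this paper we replace (1) by a condition that is necessary and sufficient for weak ergodicity under all catastrophe rates with a given lower bound (Theorem 2). It covers critical load and even a slight overload. When it fails, suitably chosen catastrophes destroy weak ergodicity. If the rates $\xi_k$ are comparable with each other, as in [1, Theorem 2], we obtain a criterion for each individual queue (Theorem 3). Theorems 4 and 5 give exact conditions for the limiting mean in two load regimes. The main tool is a bound on the service capacity lost during a busy period, uniform over all intensities. It also gives convergence bounds (Theorem 1). We close with an example. Truncations are not considered.

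Let $X(t)$, $t\ge0$, be the queue length. From state $k$ it jumps to $k+1$ at rate $\lambda(t)$, to $k-1$ at rate $\min(k,S)\mu(t)$ and, if $k\ge1$, to $0$ at the additional rate $\xi_k(t)$. Here $1\le S<\infty$. Throughout, the rates are nonnegative and measurable, and $\lambda$, $\mu$, $\sup_k\xi_k$ are locally integrable. The distribution of $X(t)$ solves the forward Kolmogorov system $\mathbf p'=A(t)\mathbf p$ in $l_1$, whose norm is denoted by $\|\cdot\|$.

Write $\mathbf p^k(t)$ and $E(t,k)$ for the distribution and the mean of $X(t)$ given $X(0)=k$. The process is *weakly ergodic* if the distance between its distributions under any two initial laws tends to zero. By dominated convergence, this is the same as $\|\mathbf p^k(t)-\mathbf p^0(t)\|\to0$ for all $k$. It *has the limiting mean* if $E(t,k)-E(t,0)\to0$ for all $k$.

For a locally integrable $\beta\ge0$, let $\mathcal C(\beta)$ be the class of catastrophe rates with $\xi_k(t)\ge\beta(t)$ for all $k\ge1$ and $t\ge0$. Thus $\mathcal C(0)$ contains all catastrophe rates. Put $\sigma=S\mu$ and
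$$\Lambda(t)=\int_0^t\lambda(u)\,du,\quad M(t)=\int_0^t\sigma(u)\,du,\quad B(t)=\int_0^t\beta(u)\,du,\quad V=\Lambda+M.$$

## 2. Ergodicity bounds

Let $\xi_k=\beta+\eta_k$ with $\eta_k\ge0$, and mark by a tilde the quantities corresponding to the rates $\eta_k$. If the coordinates of $\mathbf x$ sum to zero, then $A\mathbf x=\tilde A\mathbf x-\beta\mathbf x$ (compare [6]). Hence
$$\mathbf p^k-\mathbf p^0=e^{-B}(\tilde{\mathbf p}^k-\tilde{\mathbf p}^0),\qquad E(t,k)-E(t,0)=e^{-B(t)}\big(\tilde E(t,k)-\tilde E(t,0)\big). \tag{2}$$

We construct the queues $X^k$ with rates $\eta_n$ and initial states $k$ from the same three independent Poisson streams.

- Arrivals have intensity $\lambda$ and counting process $N(t)$.
- Service signals have intensity $\sigma$ and independent labels, uniform on $\{1,\dots,S\}$. A signal removes a customer if its label does not exceed the queue length. Otherwise it is *idle*.
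- Potential catastrophes have intensity $\sup_n\eta_n$ and independent marks, uniform on $[0,1]$. A queue of length $n$ is emptied if the mark is below $\eta_n/\sup_i\eta_i$.

Let $Z(t)$ be the number of arrivals minus the number of signals on $[0,t]$. Let $Y$ be the queue that starts from $k\ge1$ and ignores catastrophes. Denote by $I(t)$ the number of its idle signals on $[0,t]$, and by $T\le\infty$ its hitting time of $0$. Then
$$Y=k+Z+I.$$

Arrivals and signals preserve the order of two queues, so $X^0\le Y$ and $X^k\le Y$. Consequently $X^0=X^k$ from time $T$ on. This standard coupling argument (see [10, 11]) and (2) give
$$\|\mathbf p^k(t)-\mathbf p^0(t)\|\le2e^{-B(t)}\Pr(T>t),\qquad|E(t,k)-E(t,0)|\le e^{-B(t)}\,\mathsf E[Y(t);T>t]. \tag{3}$$

To pass from $Y$ to the walk $Z$ we must control $I(T)$. The difficulty is that $\mu/\lambda$ may be arbitrarily small, so a short queue has no guaranteed chance of emptying. We use a discrete version of the decay of Fisher information along the heat flow. For continuous analogues of the two steps below, see [12, 13].

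**Lemma 1.** *Let $k,j\ge1$, and let $q_j(t)$ be the probability that $k+Z(t)=j$ and $k+Z$ has not visited $0$ by time $t$. Then, for all $\lambda$ and $\sigma$,*
$$\int_0^\infty\sigma(t)q_j(t)\,dt\le18j^3.$$

**Proof.** The integral is linear in the initial distribution. It is therefore enough to prove the bound for initial distributions that charge every positive integer. Then $q_i(t)>0$ for all $i\ge1$. Put $q_0=0$ and, for $i\ge0$,
$$s_i=q_i+q_{i+1},\qquad r_i=q_{i+1}/s_i,\qquad\psi_i=s_ir_i^2.$$
We have $\psi_i'=2r_iq_{i+1}'-r_i^2s_i'$, and $2rq_{l+1}-r^2s_l=\psi_l-s_l(r-r_l)^2$ for every real $r$. The equations $q_i'=\lambda(q_{i-1}-q_i)+\sigma(q_{i+1}-q_i)$, $i\ge1$, thus give
$$\psi_i'=\lambda\big[\psi_{i-1}-\psi_i-s_{i-1}(r_i-r_{i-1})^2\big]+\sigma\big[\psi_{i+1}-\psi_i-s_{i+1}(r_{i+1}-r_i)^2\big],\quad i\ge1.$$
Since $r_0=1$ and $\psi_0=q_1$, we also have
$$\psi_0'=-\lambda\psi_0+\sigma\big[\psi_1-s_1(r_1-r_0)^2\big].$$
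These equations may be summed, because $\sum_i|\psi_i'|\le4(\lambda+\sigma)$. We obtain
$$\Big(\sum_{i\ge0}\psi_i\Big)'\le-\sigma\mathcal D,\qquad\mathcal D=\sum_{i\ge1}s_i(r_i-r_{i-1})^2.$$
As $0\le\sum_i\psi_i\le1$, it follows that $\int_0^\infty\sigma\mathcal D\,dt\le1$.

It remains to show that $q_j\le18j^3\mathcal D$. Put $u_i=2r_i-1=(q_{i+1}-q_i)/s_i$ and $G=\sum_{i\ge0}s_iu_i^4$. Summation by parts, the inequality $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$ and the Cauchy–Schwarz inequality yield
$$G=\sum_{i\ge1}q_i(u_{i-1}^3-u_i^3)\le3\sum_{i\ge1}q_i|r_i-r_{i-1}|(u_{i-1}^2+u_i^2)\le3\sqrt{\mathcal D}\sqrt{2G}.$$
So $G\le18\mathcal D$. Next, $(x+y)(x^2+y^2)\ge(x^4+y^4)^{3/4}$ for $x,y\ge0$, whence
$$\big|q_{i+1}^{1/4}-q_i^{1/4}\big|^4\le(q_{i+1}-q_i)^4/s_i^3=s_iu_i^4.$$
By Hölder's inequality, $q_j\le\big(\sum_{i<j}|q_{i+1}^{1/4}-q_i^{1/4}|\big)^4\le j^3G$. $\square$

Put $m=\max(S,100)$ and $\varepsilon_S=e^{-7m}$.

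**Lemma 2.** *For all $\lambda$, $\mu$ and $k\ge1$ we have $\mathsf E(1+\varepsilon_S)^{I(T)}\le2$. If $S=1$, then $I(T)=0$.*

**Proof.** The case $S=1$ is clear, so let $S\ge2$. We first show that
$$\Pr(I(T)<2m)\ge\kappa:=\tfrac12e^{-6m}\qquad\text{if }1\le k<S. \tag{4}$$
Let $\theta$ be the hitting time of $-m$ by $Z$. The quantity $k+I=Y-Z$ changes only at idle signals, and at these $Y<S$. Hence $k+I(t)<2m$ for $t\le\theta$.

Call an instant $s$ *good* if there is $u\in(s,\infty]$ with $M(u)-M(s)=m/2$ and $\Lambda(u)-\Lambda(s)\le m$. Good instants form a closed deterministic set. Suppose that $Y(s)\le2m$ at a good instant. Consider the event that $(s,u)$ contains no arrivals and exactly $2m$ signals, of which the first $Y(s)$ are not idle. On this event the queue empties without further idle signals. Its conditional probability is at least
$$e^{-m}\cdot e^{-m/2}\frac{(m/2)^{2m}}{(2m)!}\cdot\frac{S!}{S^S}\ge e^{-5m/2}4^{-2m}\ge e^{-6m}.$$
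Let $\gamma$ be the first good instant at which $Z\le0$. If $\gamma\le\theta$ and $\gamma<\infty$, then $Y(\gamma)<2m$ and $I(\gamma)<2m$. If $\gamma=\theta=\infty$, then $I(T)<2m$. Therefore
$$\Pr(I(T)<2m)\ge e^{-6m}\Pr(\gamma\le\theta).$$

Now let $[s,u]$ contain no good instant. Cut it into pieces on which $M$ increases by $m/2$, and a remainder. On each full piece $\Lambda$ increases by more than $m$, so
$$\tfrac12\big(\Lambda(u)-\Lambda(s)\big)-\big(M(u)-M(s)\big)\ge-m/2.$$
Apply the maximal inequality to the martingale $2^{-Z}e^{\Lambda/2-M}$ from time $s$ on. It shows that, for given $s$, the probability that $Z(u)-Z(s)=1-m$ for some such $u$ is at most $2^{1-m}e^{m/2}$.

If $\theta<\gamma$, a descent of this kind follows the last jump of $Z$ from $0$ to $-1$ before $\theta$. By Lemma 1 for the walk $m+Z$, the expected number of jumps from $0$ to $-1$ before $\theta$ is at most $18m^3$. Using the strong Markov property at each of these jumps, we get
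$$\Pr(\theta<\gamma)\le36m^3(\sqrt e/2)^m<\tfrac12,$$
since $m\ge100$. This proves (4).

The intensities are arbitrary, so (4) holds for any starting time. Each idle signal before $T$ leaves $Y$ in $\{1,\dots,S-1\}$. Applying (4) at the idle signals with numbers $1,2m+1,4m+1,\dots$, we find $\Pr(I(T)>2mn)\le(1-\kappa)^n$ for every $k\ge1$. Finally, $z=(1+\varepsilon_S)^{2m}$ satisfies $z^{-1}\ge1-2m\varepsilon_S\ge1-\kappa/2$. Comparison with the geometric distribution gives
$$\mathsf E(1+\varepsilon_S)^{I(T)}\le\frac{\kappa}{z^{-1}-1+\kappa}\le2.\qquad\square$$

**Theorem 1.** *Let $0<\varepsilon\le\varepsilon_S$, or let $S=1$ and $\varepsilon>0$. Put*
$$\alpha(t)=\beta(t)+\frac{\varepsilon}{1+\varepsilon}\big(S\mu(t)-(1+\varepsilon)\lambda(t)\big).$$
*Then, for all catastrophe rates in $\mathcal C(\beta)$, all $k$ and all $t\ge0$,*
$$\|\mathbf p^k(t)-\mathbf p^0(t)\|\le4(1+\varepsilon)^ke^{-\int_0^t\alpha(u)du}, \tag{5}$$
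$$|E(t,k)-E(t,0)|\le2\varepsilon^{-1}(1+\varepsilon)^ke^{-\int_0^t\alpha(u)du}. \tag{6}$$

**Proof.** Let $k\ge1$ and $\Gamma=\varepsilon\Lambda(t)-\frac{\varepsilon}{1+\varepsilon}M(t)$. The density $(1+\varepsilon)^{Z(t)}e^{-\Gamma}$ changes the intensities on $[0,t]$ to $(1+\varepsilon)\lambda$ and $\mu/(1+\varepsilon)$. Let $\mathsf E^*$ be the corresponding expectation. Lemma 2 applies to the new intensities too, so
$$\mathsf E[(1+\varepsilon)^{Y(t)};T>t]=(1+\varepsilon)^ke^{\Gamma}\,\mathsf E^*[(1+\varepsilon)^{I(t)};T>t]\le2(1+\varepsilon)^ke^{\Gamma}.$$
Now use (3) and the inequality $(1+\varepsilon)^y\ge\max(1,\varepsilon y)$ for integers $y\ge0$. $\square$

**Corollary 1.** *If $V(\infty)=\infty$ and $M-\Lambda\ge\sqrt{V\log V}$ for all large $t$, then $X(t)$ is weakly ergodic and has the limiting mean for any catastrophe rates.*

**Proof.** For large $t$ take $1+\varepsilon=e^x$ with $x=\sqrt{\log V(t)/V(t)}$. Then
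$$\Gamma=V(\cosh x-1)-(M-\Lambda)\sinh x\le-\tfrac12\log V+o(1).$$
The right-hand sides of (5) and (6) are $O(V^{-1/2})$ and $O((\log V)^{-1/2})$. $\square$

The second condition in (1) is stronger, since it gives $V\to\infty$ and $M-\Lambda\ge\frac{\varepsilon}{2+\varepsilon}V$ for large $t$.

**Remark 1.** The constant $\varepsilon_S$ is too small for numerical use, but its exponential decay in $S$ is unavoidable. Take $S=2n\ge4$, $\lambda=n$, $\mu=1$, $\beta=0$, $\xi_1=L$ and $\xi_k=0$ for $k\ge2$. Suppose that (5) holds for some $\varepsilon\le1/2$, with any prefactor independent of $L$.

As $L\to\infty$, we have $\mathbf p^0(t)\to(1,0,0,\dots)^T$. Hence $Y$ avoids state $1$ up to time $t$ with probability $O(e^{-\alpha t})$, for every $k\ge2$. So $\alpha$ is at most the bottom of the spectrum of $Y$ killed at $1$. The reversible measure satisfies $\pi_i=n^i/i!$ for $i\le S$. The Rayleigh quotient of the indicator of $\{2,3,\dots\}$ gives
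$$\varepsilon n/3\le\alpha\le2\pi_2/\pi_n=n^2\,n!/n^n.$$
Thus $\varepsilon\le e^{-S/2+o(S)}$. In particular, the rate stated in [1, Theorem 3] also requires a restriction on $\varepsilon$. For state-independent catastrophes, the exponent in (5) is available for $\varepsilon\le1/(S-1)$, by (2) and [3, Section 6].

## 3. Ergodicity criteria

Define
$$h(t)=\max\Big\{1,\ \frac{\inf_{u\ge t}\big(\Lambda(u)-M(u)\big)}{\sqrt{V(t)}}\Big\},\qquad K=\int_{\{t:\,V(t)\ge1\}}h(t)\,e^{-h^2(t)/2}\,\frac{\lambda(t)+S\mu(t)}{V(t)}\,dt.$$
The infimum may equal $-\infty$, in which case $h=1$.

The next lemma is a form of Kolmogorov's test. We include a proof because $(\Lambda-M)/\sqrt V$ need not be monotone. The convergence part follows [14, §1.8]. Strong approximation was applied to the $M_t|M_t|1$ queue in [15].

**Lemma 3.** *If $K=\infty$, then $\inf_tZ(t)=-\infty$ a.s. If $K<\infty$, then $\inf_t\big(Z(t)-V(t)^{1/5}\big)>-\infty$ a.s.*

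**Proof.** If $V(\infty)<\infty$, then $K<\infty$ and $Z$ has finitely many jumps. Otherwise change time so that $V(t)=t$, and put $b=\Lambda-M$.

By the Komlós–Major–Tusnády theorem (see [16, Ch. 7, §5]), a unit Poisson process $\Pi$ can be coupled with a Wiener process $W_1$ so that $\Pi(u)-u-W_1(u)=O(\log(2+u))$ a.s. Apply this independently to arrivals and signals. Then
$$Z(t)=b(t)-W(t)+O(\log t)\quad\text{a.s.}, \tag{7}$$
where $W(t)=W_2(M(t))-W_1(\Lambda(t))$ is a standard Wiener process.

The function $g(t)=\sqrt t\,h(t)$ is continuous and nondecreasing. For $t\ge16$ so are $g_\pm=g\pm\sqrt g$, and $h_\pm=g_\pm/\sqrt t$ lie between $h/2$ and $2h$. Where $h\le t^{1/6}$, we have $|h_\pm^2-h^2|\le3$. Over the remaining set, the integral defining $K$ converges for each of $h,h_+,h_-$. So replacing $h$ by $h_\pm$ does not affect the finiteness of $K$.

*Let $K<\infty$.* Since $1\le h\le\sqrt2\,h(t)$ on $[t/2,t]$, we must have $h(t)\to\infty$. In particular, $g\le b$ eventually.

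The hitting time $H(x)$ of $x>0$ by $W$ has density $x(2\pi t^3)^{-1/2}e^{-x^2/(2t)}$. Let $16\le t_0<\dots<t_n$, and suppose that $W\ge g_-$ somewhere on $[t_0,t_n]$. Take the least $i$ with $H(g_-(t_i))\le t_{i+1}$. By monotonicity, either $H(g_-(t_0))\le t_0$ or $H(g_-(t_i))\in(t_i,t_{i+1}]$. Refining the partition and then extending it, we obtain
$$\Pr\big(W(t)\ge g_-(t)\text{ for some }t\ge t_0\big)\le2\Pr\big(W(1)\ge h_-(t_0)\big)+\int_{t_0}^\infty h_-e^{-h_-^2/2}\frac{dt}t.$$
The right-hand side tends to $0$ as $t_0\to\infty$. Hence a.s. $b-W\ge t^{1/4}$ eventually, and (7) gives the claim.

*Let $K=\infty$.* Put $U(s)=e^{-s/2}W(e^s)$, $f(s)=h_+(e^s)\ge1$ and
$$R_n=\int_0^nf(s)^2\,\mathbf 1\{U(s)\ge f(s)\}\,ds.$$
Below, $c$ and $C$ are positive absolute constants. We have $\mathsf ER_n\ge c\int_0^nfe^{-f^2/2}ds\to\infty$.

By Plackett's identity [17], the covariance of $\mathbf 1\{U(s)\ge x\}$ and $\mathbf 1\{U(s')\ge y\}$ is the integral of $\varphi_r(x,y)$ over $0\le r\le e^{-|s-s'|/2}$. Here $\varphi_r$ is the standard bivariate normal density with correlation $r$. For $y\ge x\ge1$,
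$$x^2y^2\varphi_r(x,y)\le\frac{x^2y^2}{\sqrt{1-r}}\exp\Big(-\frac{x^2+y^2}{2(1+r)}\Big)\le\frac{Cx^4}{\sqrt{1-r}}\,e^{-x^2/2}e^{-x^2(1-r)/4}.$$
By symmetry, we may restrict the double integral for the variance to $f(s')\ge f(s)$, at the cost of a factor $2$. For fixed $s$ and $r$, the admissible $s'$ have measure at most $4\log(1/r)$. Moreover,
$$\int_0^1\frac{\log(1/r)}{\sqrt{1-r}}\,e^{-x^2(1-r)/4}dr\le Cx^{-3}.$$
Thus $\operatorname{Var}R_n\le C\,\mathsf ER_n$. By Chebyshev's inequality and monotonicity, $R_n\to\infty$ a.s. Hence $W(t)\ge g_+(t)$ for arbitrarily large $t$.

Let $\nu$ be the first such time after $n$, and let $u\ge\nu$ be the first instant with $b(u)\le g(\nu)+1$. This instant is finite and is a function of $\nu$. With probability at least $\Pr(W(1)\ge1)$ we have $W(u)-W(\nu)\ge\sqrt{u-\nu}$, and then
$$W(u)-b(u)\ge\nu^{1/4}+\sqrt{u-\nu}-1\ge u^{1/4}-2.$$
Since $n$ is arbitrary, the tail event $\{\limsup_{t\to\infty} t^{-1/4}(W(t)-b(t))\ge1\}$ has positive probability, and hence probability one. It remains to use (7). $\square$

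We can now prove the main result.

**Theorem 2.** *For any locally integrable $\lambda,\mu,\beta\ge0$, the following statements are equivalent:*

*(a) $\int_0^\infty\beta(t)\,dt+K=\infty$;*

*(b) $X(t)$ is weakly ergodic for all catastrophe rates in $\mathcal C(\beta)$;*

*(c) the queue with state-independent rates $\xi_k=\beta$ has the limiting mean.*

*If (a) fails, then for every $c>0$ weak ergodicity fails for some rates of the form*
$$\xi_n(t)=\beta(t)+\zeta_n^{(1)}\eta^{(1)}(t)+\zeta_n^{(2)}\eta^{(2)}(t),\qquad\beta\le\xi_n\le\beta+c(\lambda+S\mu).$$

By the last assertion, the equivalence remains true in the setting of [1], where the intensities are bounded linear combinations of finitely many functions.

**Proof.** *Suppose that (a) holds.* On $\{T=\infty\}$ we have $0<k+Z(t)+I(T)$ for all $t$, and $I(T)<\infty$ a.s. by Lemma 2. So if $K=\infty$, Lemma 3 gives $T<\infty$ a.s. Under (a), therefore, $e^{-B(t)}\Pr(T>t)\to0$, and (b) follows from (3).

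If $\eta_n\equiv0$, the difference $X^k-X^0$ is nonnegative and nonincreasing. Hence
$$0\le E(t,k)-E(t,0)\le ke^{-B(t)}\Pr(T>t),$$
which gives (c).

*Suppose that (a) fails.* Then $B(\infty)<\infty$, and by (2) we may take $\beta=0$. By Lemma 3, $\inf Z>-\infty$ a.s. Without catastrophes, $X^0-Z$ changes only when $X^0<S$, so $X^0-Z\le S-\inf Z$. Also $X^k-Z\ge k$ and $X^k\ge X^0$. Thus
$$E(t,k)-E(t,0)\ge\mathsf E(k-S+\inf Z)^+.$$
This is positive for large $k$, so (c) fails.

To disprove (b), we use barriers of catastrophes that hold back $X^0$ and let $X^k$ pass. Take an integer $a\ge\max(3^5,S)$ and put
$$a_j=a^{6^j},\qquad k=a_1,\qquad w(t)=k+V(t),$$
$$J_j=\{t:a_j\le w(t)<a_{j+1}\}\ \ (j\ge1),\qquad Q_i=\{n:2a_i\le n<3a_i\}\ \ (i\ge0).$$
Define
$$\eta_n(t)=\begin{cases}c(\lambda(t)+\sigma(t)),&\text{if }t\in J_j,\ n\in Q_i\text{ and }i-j\text{ is odd},\\0,&\text{otherwise.}\end{cases} \tag{8}$$
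Separating even and odd $i$ shows that these rates have the required form. Put $\ell(t)=3a_{j-1}$ for $t\in J_j$, so that $\ell\le3w^{1/6}$.

Let $\tau$ be the first time at which $k+Z(t)\notin(w(t)^{1/5},2w(t)]$. For $t\in J_j$ this interval is contained in $(3a_{j-1},2a_{j+1})$. It therefore lies above $S$ and meets no $Q_i$ with $i\ne j$. Consequently $\tau\le T$ and
$$X^k(t)=Y(t)=k+Z(t)>\ell(t)\qquad\text{for }t<\tau. \tag{9}$$

Let $\rho$ be the first time at which $X^0(t)\ge\ell(t)$. If $\rho\in J_j$, then $X^0<2a_{j-1}$ at the beginning of $J_j$. So during $J_j$ the process enters $Q_{j-1}$ by an arrival, and then makes $a_{j-1}$ consecutive jumps from states of $Q_{j-1}$, none of them a catastrophe. Each such jump has conditional probability at most $1/(1+c)$. The expected number of arrivals in $J_j$ is at most $a_{j+1}$. Hence
$$\Pr(\rho\in J_j)\le a_{j+1}(1+c)^{-a_{j-1}}, \tag{10}$$
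and $\Pr(\rho<\infty)\to0$ as $a\to\infty$. Note that (9) and (10) hold for all $\lambda$ and $\mu$.

Put $\Delta=\sup_t\big(N(t)-\frac32V(t)\big)$. Since $\exp(\frac12N-\frac34V)$ is a supermartingale,
$$\Pr(\Delta>x)\le e^{-x/2}. \tag{11}$$
We have $\tau=\infty$ whenever $\Delta\le k$ and $\inf(Z-V^{1/5})>k^{1/5}-k$. By Lemma 3, $\Pr(\tau=\infty)\to1$ as $a\to\infty$. Comparing the probabilities of the set $\{n\ge\ell(t)\}$, we obtain for large $a$
$$\inf_t\|\mathbf p^k(t)-\mathbf p^0(t)\|\ge2\big(\Pr(\tau=\infty)-\Pr(\rho<\infty)\big)>0.\qquad\square$$

Such barriers cannot occur when the catastrophe rates are comparable. The next statement covers the rates $\zeta_k\xi(t)$ with $0<\inf\zeta_k\le\sup\zeta_k<\infty$, and the queue without catastrophes.

**Theorem 3.** *Let $\sup_k\xi_k(t)\le C\inf_k\xi_k(t)$ for some constant $C$ and all $t$. Then $X(t)$ is weakly ergodic if and only if*
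$$\int_0^\infty\big(\lambda(t)+\mu(t)+\xi_1(t)\big)\,dt=\infty.$$

**Proof.** If the integral is finite, then $\int_0^\infty\|A\|\,dt<\infty$. Gronwall's inequality in reversed time gives $\|\mathbf p^1(t)-\mathbf p^0(t)\|\ge2\exp(-\int_0^\infty\|A\|\,du)>0$.

If $\int_0^\infty\xi_1\,dt=\infty$, use (3) with $\beta=\inf_k\xi_k$. In the remaining case, $V(\infty)=\infty$ and $\sup_k\xi_k$ is integrable. Start two independent queues without catastrophes at time $s$, from $k$ and from $0$. Their difference, stopped when they meet, is a nonnegative supermartingale with jumps $\pm1$. It is therefore eventually constant. If $\Lambda(\infty)=\infty$, arrivals never cease, so the queues must meet. Otherwise $M(\infty)=\infty$, and both queues are eventually empty.

Thus the queue without catastrophes is weakly ergodic from any time $s$. A catastrophe occurs after $s$ with probability at most $\int_s^\infty\sup_n\xi_n\,dt$. Hence
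$$\limsup_{t\to\infty}\|\mathbf p^k(t)-\mathbf p^0(t)\|\le4\int_s^\infty\sup_n\xi_n(u)\,du.$$
Let $s\to\infty$. $\square$

## 4. The limiting mean

For state-dependent catastrophes, condition (a) does not guarantee the limiting mean. We find exact conditions in two regimes, which correspond to the two conditions in (1). For general $\lambda$ and $\mu$ we do not have a criterion.

**Theorem 4** (large catastrophe rates)**.** *If*
$$\int_0^t\beta(u)\,du-\log\big(1+\Lambda(t)\big)\to+\infty, \tag{12}$$
*then $X(t)$ has the limiting mean for all catastrophe rates in $\mathcal C(\beta)$. The converse holds if $V(\infty)=\infty$ and $\delta=\liminf_{t\to\infty}(\Lambda-M)/V>0$.*

**Proof.** By (3), $|E(t,k)-E(t,0)|\le(k+\Lambda(t))e^{-B(t)}$, which proves the first claim.

Under the additional assumptions, $h\ge\frac\delta2\sqrt V$ eventually, so $K<\infty$. For the rates (8), relation (9) gives
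$$\tilde E(t,k)-\tilde E(t,0)\ge\mathsf E[k+Z(t);\tau=\infty]-\ell(t)-\mathsf E[N(t);\rho<\infty].$$
The variances of $Z(t)$ and $N(t)$ are at most $V(t)$, and $\ell=o(V)$. Hence, for large $a$,
$$\liminf_{t\to\infty}\frac{\tilde E(t,k)-\tilde E(t,0)}{V(t)}\ge\delta\Pr(\tau=\infty)-\Pr(\rho<\infty)>0.$$
By (2), the existence of the limiting mean forces $Ve^{-B}\to0$, and (12) follows. $\square$

The condition in the next theorem is analogous to Uchiyama's test [18] for Brownian motion with a moving boundary.

**Theorem 5** (large service rates)**.** *Let $\lambda(t)\le S\mu(t)$ for almost all $t$. Then $X(t)$ has the limiting mean for all catastrophe rates in $\mathcal C(\beta)$ if and only if*
$$\int_0^\infty\Big(\beta(t)+\frac{S\mu(t)-\lambda(t)}{\sqrt{1+V(t)}}\Big)dt=\infty. \tag{13}$$

**Proof.** The function $D=M-\Lambda$ is nondecreasing. For $k\ge1$ put
$$P(t)=\Pr(T>t),\qquad y(t)=\mathsf E[Y(t);T>t],\qquad F(t)=\mathsf EV(t\wedge T).$$
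Constants $C$ depend only on $S$. Idle signals have intensity $\iota=(S-Y)^+\mu$, and $\mathsf E\int_0^T\iota\,dt=\mathsf EI(T)\le C$ by Lemma 2. Since $Z+D$ is a martingale,
$$y(t)=k+\mathsf EI(t\wedge T)-\int_0^tP\,dD\le k+C. \tag{14}$$
In particular, $\int_0^\infty P\,dD<\infty$ and $y(t)$ has a limit.

Let $R>k$ be an integer and $T_R$ the hitting time of $R$ by $Y$. The same martingale gives $R\Pr(T_R<T)\le k+C$. On $1\le n<R$, the generator of $Y$ applied to $n(2R-n)$ is at most $-(\lambda+\sigma)+2R\iota$. By Dynkin's formula, $\mathsf EV(T\wedge T_R)\le2R(k+C)$. Hence
$$F(t)\le(k+C)\big(2R+V(t)/R\big),$$
and this is trivially true for $1\le R\le k$ as well. Take $R=\lceil\sqrt{1+V(t)}\rceil$ and use $PV\le F$ to obtain
$$F\le Ck\sqrt{1+V},\qquad P\le\frac{Ck}{\sqrt{1+V}}. \tag{15}$$

*Sufficiency.* If $B(\infty)=\infty$, use (3) and (14). Otherwise $\int_0^\infty(1+V)^{-1/2}dD=\infty$. The generator applied to $n^2$ is at most $\lambda+\sigma+2S\iota$. By the Cauchy–Schwarz inequality and (15),
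$$y(t)^2\le P(t)\,\mathsf EY(t\wedge T)^2\le P(t)\big(k^2+F(t)+C\big)\le Ck^2P(t)\sqrt{1+V(t)}.$$
Therefore $\int_0^\infty y^2(1+V)^{-1/2}dD<\infty$. So the limit of $y$ is zero, and (3) applies.

*Necessity.* Let the integral in (13) be finite. If $V(\infty)<\infty$, statement (c) of Theorem 2 fails, and we are done. So let $V(\infty)=\infty$. By (2) we may take $\beta=0$. Use the rates (8) with $c=1$. Since $X^k=X^0$ after $T$, relation (9) gives
$$E(t,k)-E(t,0)\ge\mathsf E[k+Z(t);\tau>t]-\ell(t)P(t)-\mathsf E[Y(t);\rho\le t<T]. \tag{16}$$
By (15), $\ell(t)P(t)\to0$ as $t\to\infty$.

On $\{\rho\in J_j\}$ we have $Y(\rho)\le k+N(\rho)\le\Delta+\frac32a_{j+1}$. Apply (14) from time $\rho$, and then (10) and (11). The last expectation in (16) is at most
$$\mathsf E[Y(\rho)+C;\rho<\infty]\le C+\mathsf E\Delta+\tfrac32\sum_{j\ge1}a_{j+1}^2\,2^{-a_{j-1}},$$
which is bounded uniformly in $a$.

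For the first expectation in (16), optional stopping and $\tau\le T$ give
$$\mathsf E[k+Z(t);\tau>t]\ge k-\int_0^\infty P\,dD-\mathsf E[k+Z(\tau);\tau\le t].$$
By (15) and dominated convergence, as $k=a^6\to\infty$,
$$\frac1k\int_0^\infty P\,dD\le\int_0^\infty\min\Big(\frac1k,\frac C{\sqrt{1+V}}\Big)dD\to0.$$
If the exit at time $\tau$ is through the lower boundary, then $k+Z(\tau)\le k^{1/5}+V(T)^{1/5}$, and $\mathsf EV(T)^{1/5}\le Ck^{2/5}$ by (15). If it is through the upper boundary, then $\Delta>k+V(\tau)/2$, and so $k+Z(\tau)\le k+\Delta+\frac32V(\tau)\le4\Delta$.

Collecting these estimates, we find
$$\liminf_{t\to\infty}\big(E(t,k)-E(t,0)\big)\ge k-o(k).$$
This is positive for large $a$, so there is no limiting mean. $\square$

## 5. Example

First let $\lambda$ and $\mu$ be 1-periodic, with means $\bar\lambda$ and $\bar\mu$ not both zero. Then $K=\infty$ exactly when $\bar\lambda\le S\bar\mu$. By Theorem 2, this is the exact condition for weak ergodicity under arbitrary catastrophes. It includes the critical case $\bar\lambda=S\bar\mu$.

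Suppose instead that $\bar\lambda>S\bar\mu$, and take $\beta(t)=q/(1+t)$ with $q\ge0$. Weak ergodicity holds throughout $\mathcal C(\beta)$ exactly when $q>0$. By Theorem 4, the limiting mean exists throughout $\mathcal C(\beta)$ exactly when $q>1$. With $\zeta\xi=\beta$, neither condition in (1) holds for any $q$.

To see the thresholds near critical load, let $\beta=0$ and
$$\lambda=\tfrac12(1+b'),\qquad S\mu=\tfrac12(1-b'),$$
where $b$ is 1-Lipschitz and $b(0)=0$. Then $V(t)=t$ and $\Lambda-M=b$.

Take $b(t)=\sqrt{t\,(2\log\log t+q\log\log\log t)}$ for large $t$. The integrand in $K$ has order $(t\log t)^{-1}(\log\log t)^{(1-q)/2}$. Hence the queue is weakly ergodic under arbitrary catastrophes if and only if $q\le3$, although $\lambda(t)>S\mu(t)$ for all large $t$. For $q>3$ it is weakly ergodic without catastrophes by Theorem 3, and it loses this property under suitable catastrophe rates bounded by any given $c>0$.

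Finally, take $b$ nonincreasing, with $b(t)=-\sqrt t\,(\log t)^{-q}$ for large $t$. Then $K=\infty$, so the queue is weakly ergodic for all $q$ and all catastrophe rates. By Theorem 5, it has the limiting mean for all catastrophe rates if and only if $q\le1$.
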